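# Finite-Time Dynamical Mean-Field Theory on Directed Networks, Uniformly in the Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-probability equation of Metz describes nonlinear dynamics on directed random networks whose size $N$ diverges at fixed mean degree $c$. We prove that, on finite time intervals, it holds for the directed configuration model uniformly from $c=O(1)$ up to $c=N$. The couplings may be signed, of size $c^{-1/2}$ and mean $O(1/c)$. Neither noise nor a locally treelike structure is needed. For smooth dynamics with bounded outputs and derivatives, and bounded rescaled degrees and couplings, the error in smooth observables is $O(N^{-1/2})$, with a constant independent of $c$. This rate is optimal. For smooth bounded kernels of finite rank, exponential degree tails and sub-Gaussian couplings, we prove convergence uniformly in $c$, without a rate. Under either set of assumptions the high-connectivity and thermodynamic limits can be taken jointly.

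---

***Introduction.*** Neural circuits, oscillator populations, epidemics and ecosystems are often described by

$$\dot x_i=-f(x_i)+\sum_{j=1}^N A_{ij}\,g(x_i,x_j),\tag{1}$$

where $A$ is the weighted adjacency matrix of a random network. In the examples of Table I the kernel has finite rank: $g(x,x')=u(x)\cdot v(x')$ with $u,v:\mathbb R\to\mathbb R^d$.

| Model | $f(x)$ | $g(x,x')$ | Couplings in Theorem 1 |
|---|---|---|---|
| Neural network (NN) [2] | $x$ | $\tanh x'$ | $\lvert J\rvert\le\Lambda/\sqrt c$ |
| Kuramoto | $0$ | $\sin(x'-x)$ | $\lvert J\rvert\le\Lambda/c$ |
| SIS, $J\ge0$ | $x$ | $(1-x)x'$ | $\lvert J\rvert\le\Lambda/c$ |
| Lotka–Volterra (LV), $J\le0$ | $x(x-1)$ | $xx'$ | $\lvert J\rvert\le\Lambda/c$ |

*Table I. Models covered below; $\Lambda$ is an arbitrary constant. Theorem 2(B) applies to all four, including the Kuramoto model with couplings of size $c^{-1/2}$. SIS and LV are taken without noise, with initial states in $[0,1]$ and $[0,\Lambda]$.*

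By a saddle-point calculation, Metz [1] reduced Eq. (1) on directed networks to a self-consistent equation for the law of one trajectory. That dynamical mean-field theory (DMFT) concerns $N\to\infty$ at fixed $c$ and gives no error estimate. The regime $c\propto N^a$ is identified there, without proof, with a subsequent limit $c\to\infty$. Metz and Pérez Castillo [3] rederived the equation by the cavity method and included reciprocal edges, again on locally treelike graphs.

Rigorous results treat separate regimes. At fixed $c$, limit theorems follow from local weak convergence [4,5]. For growing $c$, Refs. [6,7] consider weights whose absolute row sums are of order one, whereas signed couplings of size $c^{-1/2}$ have absolute row sums of order $\sqrt c$. Fully connected models with independent couplings are treated in [8,9]; see [10] for a recent account. For these models Arnese and Hu [11] obtained the rate $N^{-1/2}$, by Girsanov and filtering arguments that require noise. Related results exist for discrete iterations of matrices with independent entries [12,13].

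Here we prove one estimate that is valid from the sparse to the dense regime. To our knowledge it is the first error bound for DMFT that is uniform in the mean degree for couplings of size $c^{-1/2}$. It covers deterministic dynamics and prescribed heterogeneous degrees, and it does not require weak coupling.

***Directed networks of arbitrary density.*** Fix indegrees $K_i$ and outdegrees $L_i$ with $\sum_iK_i=\sum_iL_i=M=cN$, and let $p_{k,\ell}$ be their empirical distribution. Node $i$ owns $K_i$ in-stubs and $L_i$ out-stubs. Write $i_e$ for the owner of an in-stub $e$ and $j(o)$ for the owner of an out-stub $o$. A uniform random bijection $\pi$ sends in-stubs to out-stubs, so the source of $e$ is $j_e=j(\pi(e))$. The couplings $J_e$ are independent with law $p_J$ and mean $\mu_J$, and

$$A_{ij}=\sum_{e:\ i_e=i,\ j_e=j}J_e .$$

Loops and multiple edges are kept. We study the slightly more general dynamics

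$$x_i(t)=\xi_i(t)+\int_0^t b(x_i,H_i)\,ds,\qquad H_i=\sum_jA_{ij}v(x_j),\qquad t\le T.\tag{2}$$

The paths $\xi_i=x_i(0)+\sigma W_i$ are i.i.d. and independent of the network. Here $W_i$ is a Brownian motion, and $\sigma=0$ is allowed. Equation (1) corresponds to $b(x,h)=-f(x)+u(x)\cdot h$.

Fix $\Lambda\ge1$. Call a function *smooth* if it is $C^4$ and its derivatives of orders one to four are bounded by $\Lambda$. For functionals on $C[0,T]$ we use the supremum norm. We always assume that $v$ is smooth and that

$$|v|\le\Lambda,\qquad \mathbb E\|\xi_i\|_\infty^2\le\Lambda,\qquad \Lambda^{-1}\le c\le N,\qquad c|\mu_J|\le\Lambda .$$

***Accuracy of DMFT.*** For a law $\mathcal Q$ on paths, let $S_k\mathcal Q$ be the law of the solution of

$$x(t)=\xi(t)+\int_0^tb\Big(x,\sum_{a=1}^kJ_av(x_a)\Big)ds,$$

where $\xi$, the $J_a\sim p_J$ and the $x_a\sim\mathcal Q$ are independent. The equations of [1], in the version with correlated degrees, are

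$$P_s=\sum_{k,\ell}\frac{\ell\,p_{k,\ell}}{c}\,S_kP_s,\qquad \mathcal P=\sum_{k,\ell}p_{k,\ell}\,S_kP_s.\tag{3}$$

If $p_{k,\ell}$ factorizes, then $\mathcal P=P_s$ and this is Eq. (7) of [1]. Let $\langle\cdot\rangle_*$ denote the average under $\mathcal P$.

**Theorem 1.** *Assume*

*(A) $b$ is smooth, $K_i,L_i\le\Lambda c$ for all $i$, and $|J|\le\Lambda/\sqrt c$.*

*Then Eq. (3) has a unique solution. There is $C=C(\Lambda,T,d)$ such that, for every smooth $\varphi:C[0,T]\to\mathbb R$ and every node $i$,*

$$\Big|\mathbb E\varphi(x_i)-\int\varphi\,d(S_{K_i}P_s)\Big|\le\frac C{\sqrt N},\tag{4}$$

$$\mathbb E\Big(\frac1N\sum_j\varphi(x_j)-\langle\varphi\rangle_*\Big)^2\le\frac CN.\tag{5}$$

The choice $\varphi(x)=x(t)$ gives the mean activity $m(t)=N^{-1}\sum_jx_j(t)$.

The order in (5) is optimal for every integer $c$. Take the NN model with $\sigma=0$, $x_i(0)=1$ and symmetric couplings $J=\pm c^{-1/2}$. Give half of the nodes degrees $(0,2c)$ and the others $(2c,0)$. Then $m(t)=e^{-t}+a(t)N^{-1}\sum_eJ_e$, with $a(t)=\int_0^te^{s-t}\tanh(e^{-s})ds$. Its variance is exactly $a(t)^2/N$.

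The next result removes the boundedness assumptions, at the cost of the rate.

**Theorem 2.** *Assume one of the following.*

*(B) $b=-f(x)+u(x)\cdot h$ with $f,u$ smooth and $|u|\le\Lambda$, and*
$$N^{-1}\sum_ie^{(K_i+L_i)/(\Lambda c)}\le\Lambda,\qquad \mathbb Ee^{cJ^2/\Lambda}\le\Lambda.$$

*(C) $b$ is smooth, $c\le\Lambda$, and*
$$N^{-1}\sum_i[(1+K_i)(1+L_i)]^{1+1/\Lambda}\le\Lambda,\qquad \mathbb E|J|^{1+1/\Lambda}\le\Lambda.$$

*Then Eq. (3) has a unique solution. There is a sequence $\epsilon_N\to0$, depending only on $\Lambda,T,d$, such that for every smooth $\varphi$ with $|\varphi|\le\Lambda$,*

$$\mathbb E\Big|\frac1N\sum_j\varphi(x_j)-\langle\varphi\rangle_*\Big|\le\epsilon_N .$$

The main difficulty is that, for large $c$, a node influences its own input through many cycles. Taking absolute values along these cycles costs a factor $e^{C\sqrt c}$. We show instead that a bounded random perturbation whose mean square is small in every fixed direction keeps this property under the nonlinear dynamics (Lemma 2). Rewiring the edges of a node is such a perturbation.

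The other tools are borrowed: the Kahn–Szemerédi method [15,16], local resampling [17], Lindeberg replacement and covariance interpolation as in [18], contraction in a smooth metric [19], and Yudovich's uniqueness argument [20]. The proofs are in the Supplemental Material.

***Models and the high-connectivity limit.*** The NN model has a smooth $b$. If $|J|\le\Lambda/c$ and $K_i\le\Lambda c$, then $|H_i|\le\Lambda^3$, so $b$ may be modified at large $h$. The SIS and LV trajectories remain in the intervals of Table I, so $f,u,v$ may be modified outside them. After enlarging $\Lambda$, this gives the table.

Case (B) includes the Poisson and geometric degrees and the Gaussian couplings used for the NN model in [1]. At bounded $c$, case (C) includes the NN model with independent power-law indegrees and outdegrees of exponent greater than two.

The law $\mathcal P$ depends on the network only through $p_{k,\ell}$ and $p_J$. Suppose that, under (A) or (B), it has a weak limit as $c\to\infty$; such limits are calculated in [1,3]. Then averages of bounded smooth observables converge to their values under that limit, however $c\le N$ grows with $N$. For the configuration model, this justifies the identification with $c\propto N^a$ made in [1].

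The ensemble of [1] is the configuration model conditioned to have no loops or multiple edges. If $p_{k,\ell}$ converges together with its finite second moments, this event has probability bounded away from zero [14]. In that case (5) and Theorem 2 hold for the conditioned ensemble as well.

***Conclusions.*** The path-probability equation remains accurate far outside the treelike regime in which it was derived. Under (A), its error is no larger than the sampling error of $N$ independent trajectories, at every density. Our results concern a fixed time horizon and do not establish the long-time phase diagram of [1]. They also leave open unbounded outputs $v$, LV models with positive couplings, and, for diverging $c$, power-law degrees and the conditioned ensemble.

---

# Supplemental Material

## I. Introduction

Section II proves Theorem 1, and Section III deduces Theorem 2. Constants $C$ depend only on $\Lambda,T,d$ unless stated otherwise. We may assume that $N$ is large, since for bounded $N$ the estimates follow by enlarging the constants.

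We write $|\cdot|$ for Euclidean norms and $\|A\|$ for the operator norm. For a path, or a vector of paths, $\|\cdot\|$ and $\|\cdot\|_t$ are the $L^2$ norms on $[0,T]$ and $[0,t]$. The coordinate vectors of $\mathbb R^N$ are $\mathbf 1_k$. Put $\varepsilon=c^{-1/2}$ and $w_k=L_k/M$.

Let $x[H,\xi]$ solve the single-node equation with field $H$, and let $V[H,\xi]=v(x[H,\xi])$. The *outputs* $y_i=V[H_i,\xi_i]$ lie in $\mathcal B=\{y:\|y\|_\infty\le\Lambda\}$, and Eq. (2) reads $H=Ay$.

For a law $\mu$ on $\mathcal B$, let $\Gamma_k\mu$ be the law of $\sum_{a\le k}J_ay_a$ with independent $y_a\sim\mu$. Let $\Phi\mu$ be the law of $V[Z,\xi]$ with $Z\sim\sum_kw_k\Gamma_{K_k}\mu$. Solutions of (3) correspond bijectively to fixed points of $\Phi$. This map is weakly continuous. Its range is tight by Arzelà–Ascoli, because $\|Z\|_\infty\le\Lambda\sum_a|J_a|$. The Schauder–Tychonoff theorem therefore gives a fixed point under each of (A), (B) and (C).

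## II. Dynamical mean-field theory at arbitrary mean degree

Assume (A). Call $F(H,\xi)$ *regular* if it is $C$-Lipschitz in $\xi$ for the supremum norm, is $C^4$ in $H$, and its $H$-derivatives satisfy

$$|D^nF(h_1,\dots,h_n)|\le C\|h_1\|\,\|h_2\|\,\|h_3\|_\infty\|h_4\|_\infty,\qquad1\le n\le4.\tag{S1}$$

Factors with index above $n$ are omitted.

Both $x[H,\xi](t)$ and $V[H,\xi](t)$ are regular, even with $\|h_1\|_t$ in place of $\|h_1\|$. Indeed, $D^nx$ solves a linear equation with bounded coefficient $\partial_xb$. Its source is a sum of bounded multiples of products of factors $h_m(t)$ and lower derivatives of $x$, each direction occurring once. Induction, Cauchy–Schwarz and Gronwall give the claim. The case $n=1$ also shows that $DVh(t)=\int_0^t\mathsf k(t,s)h(s)ds$ with a bounded kernel $\mathsf k$.

Hence $\varphi(x[H,\xi])$ is regular. We prove (4) and (5) for all regular observables $F(H_i,\xi_i)$.

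For regular $F$, with $\xi$ frozen, and $y\in\mathcal B$, define the effect of one input by

$$\psi(y,z)=c\,\mathbb E_J[F(z+Jy)-F(z)].$$

Each $y$-derivative brings a factor $J$. Taylor-expand in $J$ until the remainder contains $J^2$, and use $c|\mu_J|+c\,\mathbb EJ^2\le C$. This shows that $\psi$ is bounded by $C$, is $C$-Lipschitz for $\|\cdot\|$ in both variables, and satisfies

$$\begin{gathered}|D_yD_z\psi(h,\zeta)|\le C\|h\|\|\zeta\|,\qquad |D_y^2D_z\psi(h,h,\zeta)|\le C\|h\|_\infty^2\|\zeta\|,\\ |D_yD_z^2\psi(h,\zeta,\zeta)|\le C\|h\|_\infty\|\zeta\|^2 .\end{gathered}\tag{S2}$$

### A. The norm of the interaction matrix

We use two published results. The first is the inequality of Carlen, Lieb and Loss [21]: for nonnegative functions $g_e$,

$$\mathbb E\prod_eg_e(\pi(e))\le\prod_e\Big(\frac1M\sum_og_e(o)^2\Big)^{1/2}.\tag{S3}$$

The second is the heavy-couples lemma of Kahn and Szemerédi [15], in the form of [16, Lemma 6.6]. Let $W$ be a symmetric nonnegative $N\times N$ matrix with row sums at most $\bar d\ge1$, and let $\delta=a\bar d/N<1$. For nonempty sets $S,S'$ put $w=\sum_{S\times S'}W_{ij}$, $m=\delta|S||S'|$ and $n=\max(|S|,|S'|)$. Suppose that always

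$$w\le e^2m\quad\text{or}\quad w\log(w/m)\le14\,n\log(eN/n).\tag{S4}$$

Then, for every nonnegative unit vector $\gamma$, the sum of $W_{ij}\gamma_i\gamma_j$ over pairs with $\gamma_i\gamma_j>\sqrt{\bar d}/N$ is at most $C(a)\sqrt{\bar d}$.

**Lemma 1.** *There is $C_0=C_0(\Lambda)$ such that $\mathbb P(\|A\|>C_0)\le N^{-10}$.*

*Proof.* Let $G_{ij}$ count the edges $j\to i$. Since $\|G\|\le\Lambda c$, it suffices to bound $A-\mu_JG$. For unit vectors $\alpha,\beta$, consider $\sum_e(J_e-\mu_J)\alpha_{i_e}\beta_{j_e}$. Call a term light if $|\alpha_{i_e}\beta_{j_e}|\le2\sqrt{\Lambda c}/N$, and let $\Sigma$ be the sum of the light terms.

Averaging $e^{N\Sigma}$ over the couplings gives at most a factor $\exp(CN^2\alpha_{i_e}^2\beta_{j_e}^2/c)$ for each light term. These exponents are bounded, so (S3) yields

$$\mathbb Ee^{N\Sigma}\le\prod_e\big(1+CN\alpha_{i_e}^2/c\big)^{1/2}\le e^{CN}.$$

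Thus, with probability at least $1-e^{-N}$, we have $\Sigma\le C$ for all $\alpha,\beta$ in a $1/4$-net of the sphere of size at most $9^N$.

For the other terms take $W=(G+G^{\mathsf T})/(4\Lambda^2)$, $\bar d=\Lambda c$, $\delta=c/(2N)$ and $\gamma_i^2=(\alpha_i^2+\beta_i^2)/2$. Edge counts between two sets are hypergeometric with mean at most $2\Lambda^2m$. Chernoff's bound gives $\mathbb P(w\ge s)\le2(m/s)^s$ for $s\ge e^2m$. At most $(eN/n)^{2n}$ pairs of sets have a given $n$, so (S4) fails with probability at most $2\sum_n(eN/n)^{-12n}\le N^{-11}$. When (S4) holds, the terms that are not light contribute at most $C\varepsilon\sqrt c=C$. ∎

### B. The nonlinear response to a random forcing

For a random vector $X\in(\mathbb R^d)^N$, and for a random path of such vectors, define

$$[X]^2=\sup_{|\ell|=1}\mathbb E(\ell\cdot X)^2,\qquad [\![X]\!]^2=\int_0^T[X(t)]^2dt .$$

Fix a matrix with $\|A\|\le C_0$ and maps $V_k$, each equal to $V[\cdot,\xi_k]$ or to zero. For a continuous forcing $r$, let $H[r]$ be the solution of $H=AV[H]+r$, where $V$ acts node by node. Put $X=H[r]-H[r']$ and $Y=V[H[r]]-V[H[r']]$.

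**Lemma 2.**

*(i) $\|X\|^2+\sum_k\|Y_k\|_\infty^2\le C\|r-r'\|^2$.*

*(ii) If $r,r'$ are random and $\|r\|,\|r'\|\le C$ almost surely, then $[\![X]\!]+[\![Y]\!]\le C[\![r-r']\!]$.*

*(iii) Let $r$ be as in (ii). Let $F_k$ be fixed maps into a Hilbert space, such that $DF_k$ has Hilbert–Schmidt norm at most $C$ on $L^2$ and $\|D^2F_k(h,h)\|\le C\|h\|^2$. Then*

$$\mathbb E\Big\|\sum_k\big(F_k(H_k[r])-F_k(H_k[0])\big)\Big\|^2\le C\big(N[\![r]\!]^2+\mathbb E\|r\|^4\big).$$

*Proof.* Part (i) follows from $X=AY+r-r'$, the bound $|Y_k(t)|\le C\|X_k\|_t$, and Gronwall.

For (ii), linearize around the nonrandom solution $H[0]$:

$$Y_k(t)=\int_0^t\mathsf k_k(t,s)X_k(s)ds+R_k(t),\qquad |R_k(t)|\le C\delta_k\|X_k\|_t .$$

Here $\delta_k=\|H_k[r]-H_k[0]\|+\|H_k[r']-H_k[0]\|$, and $\sum_k\delta_k^2\le C$ by (i). The kernels are bounded and nonrandom, so the linear term has $[\,\cdot\,]$-norm at most $C\int_0^t[X(s)]ds$. For a unit vector $\ell$, Cauchy–Schwarz gives

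$$\mathbb E(\ell\cdot R(t))^2\le C\,\mathbb E\Big[\sum_k\delta_k^2\ \sum_k|\ell_k|^2\|X_k\|_t^2\Big]\le C\int_0^t[X(s)]^2ds .$$

Therefore $[Y(t)]^2\le C\int_0^t[X(s)]^2ds$. Since $[X(t)]\le C_0[Y(t)]+[r(t)-r'(t)]$, Gronwall proves (ii).

For (iii), take $r'=0$. The Taylor remainders sum to at most $C\|X\|^2\le C\|r\|^2$. Each Hilbert-space coordinate of the linear term has the form $\int g(t)\cdot X(t)dt$ with nonrandom $g$. Its second moment is at most $\|g\|^2[\![X]\!]^2$. The sum of $\|g\|^2$ over all coordinates is at most $CN$. ∎

### C. Self-averaging

We turn the disorder $\omega=(\xi,J,\pi)$ into an independent copy $\omega'$ in three stages. The first acts on the $n=N$ nodes, and the other two act on the $n=M$ in-stubs. In each stage, list these objects in a uniformly random order $a_1,\dots,a_n$. The $m$th *move* $\tau$ is as follows.

1. In the first stage, replace $\xi_{a_m}$ by a fresh copy.
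2. In the second, replace $J_{a_m}$ by a fresh copy.
3. In the third, replace $\pi$ by $\pi\circ(a_m\,a_m')$, with $a_m'$ uniform in $\{a_1,\dots,a_m\}$.

Let $\tilde\omega$ be the configuration reached just before $\tau$. Then $(\tau\omega,\tau\tilde\omega)$ has the law of $(\omega,\tilde\omega)$, and $(\tau\omega,\tilde\omega)$ has the law of $(\omega,\tau\tilde\omega)$. In the first two stages this follows by exchanging the old and fresh values.

In the third stage, $\tilde\pi=\pi\rho$ with $\rho$ a uniform permutation of $\{a_1,\dots,a_{m-1}\}$. Conjugating $\rho$ by the transposition again gives a uniform permutation of a uniform $(m-1)$-set. Multiplying it by the transposition on either side gives a uniform permutation of $\{a_1,\dots,a_m\}$. Both claims follow, because $\pi$ is uniform and independent of these choices.

Telescoping now gives, for integrable $\Psi$,

$$\mathbb E[\Psi(\omega,\omega)-\Psi(\omega,\omega')]=\frac12\sum_{\text{moves}}\mathbb E\big[\Psi(\tau\omega,\tau\tilde\omega)-\Psi(\tau\omega,\tilde\omega)-\Psi(\omega,\tau\tilde\omega)+\Psi(\omega,\tilde\omega)\big].\tag{S5}$$

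Put $\eta^2=N/n$, so $\eta$ equals $1$ or $\varepsilon$. When $\|A\|\le C_0$, each move acts as a forcing with $\|r\|\le C\eta$. In the last two stages, $r=(A[\tau\omega]-A[\omega])\,y[\tau\omega]$ is supported on the owners of the stubs involved. In the first stage, $r$ is $A\mathbf 1_{a_m}$ times a bounded path, namely the direct change of that node's output when its $\xi$ is replaced. Thus $[\![r]\!]^2\le Cq\eta^2/N$ whenever each node is involved with probability at most $Cq/N$.

Conditionally on $\omega$ alone, or on $\tilde\omega$ alone, we may take $q=1$. Conditionally on both, we may take

$$q_m=\frac nm+\frac n{n-m+1},$$

as one sees by also revealing the set $\{a_1,\dots,a_{m-1}\}$. By Lemma 2, the change $Y=y[\tau\omega]-y[\omega]$ satisfies

$$\sum_k\|Y_k\|_\infty^2\le C\eta^2,\qquad[\![Y]\!]^2\le Cq\eta^2/N.\tag{S6}$$

The direct change in the first stage obeys these bounds too.

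There are at most $3N^2$ moves, and all fields are bounded by $C\sqrt c$. By Lemma 1, the events on which a matrix norm exceeds $C_0$ contribute $O(N^{-2})$ in the next two proofs. We discard them.

**Lemma 3.** *For regular $F$, the average $Z=N^{-1}\sum_kF(H_k,\xi_k)$ has variance at most $C/N$.*

*Proof.* Use (S5) with $\Psi(\omega,\tilde\omega)=Z(\omega)Z(\tilde\omega)$. Cauchy–Schwarz bounds the variance by $\frac12\sum\mathbb E(Z(\tau\omega)-Z(\omega))^2$. By Lemma 2(iii) with $q=1$, each term is at most $C\eta^2/N^2$. The direct change in the first stage also satisfies this bound, since $\mathbb E\|\xi\|_\infty^2\le\Lambda$. Finally, $n\eta^2=N$. ∎

**Lemma 4.** *Fix a path $z_0$ and $\ell\in\mathbb R^N$. Put $z[\omega]=z_0+\sum_j\ell_jy_j[\omega]$ and $\Psi(\omega,\tilde\omega)=\sum_kw_k\psi(y_k[\omega],z[\tilde\omega])$. Then*

$$\big|\mathbb E[\Psi(\omega,\omega)-\Psi(\omega,\omega')]\big|\le C(1+|\ell|^2)N^{-1/2}.$$

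*Proof.* Let $\zeta=z[\tau\tilde\omega]-z[\tilde\omega]$. Conditioning on $\tilde\omega$ alone, (S6) gives $\mathbb E\|\zeta\|^2\le C|\ell|^2\eta^2/N$. By (S2), (S6) and $w_k\le C/N$, the mixed difference in (S5) equals

$$\Big\langle\sum_kw_kB_kY_k,\zeta\Big\rangle+O\Big(\frac{\eta^2\|\zeta\|}N+\frac{\eta\|\zeta\|^2}{\sqrt N}\Big).$$

Here $B_k$ is the bounded operator on $L^2$ that represents $D_yD_z\psi(y_k[\omega],z[\tilde\omega])$.

Condition on $(\omega,\tilde\omega)$ and apply Lemma 2(iii) to $F_k=Nw_kB_kV_k$. Its derivative is Hilbert–Schmidt because $DV_k$ has a bounded kernel. Including the direct change in the first stage, we obtain $\mathbb E\|\sum_kw_kB_kY_k\|^2\le Cq_m\eta^2/N^2$.

By Cauchy–Schwarz, the $m$th move contributes at most $C(1+|\ell|^2)\sqrt{q_m}\,\eta^2N^{-3/2}$. The claim follows from $\sum_m\sqrt{q_m}\le Cn$. ∎

### D. The local field of a single node

Let $\nu=\sum_kw_k\operatorname{Law}(y_k)$.

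**Lemma 5.** *For every node $i$ and regular $F$,*

$$|\mathbb EF(H_i,\xi_i)-\mathbb EF(Z,\xi)|\le CN^{-1/2},$$

*where $Z\sim\Gamma_{K_i}\nu$ is independent of $\xi$.*

*Proof.* Silence node $i$ by replacing $V_i$ with zero. Denote the resulting maps, fields and outputs by $V^\circ$, $H^\circ$ and $y^\circ$.

*Step 1: the feedback is small.* We show that

$$\mathbb E\|H_i-H_i^\circ\|\le CN^{-1/2}.\tag{S7}$$

Let $\mathcal E$ be the event that $\|A\|\le C_0$ and $|G\mathbf 1_i|^2\le C_1c$. The column $G\mathbf 1_i$ is a sum of $L_i$ coordinate vectors, obtained by sampling in-stubs without replacement. With replacement, its squared norm has mean $\bar m\le Cc$ and variance at most $C(c^2/N+c^3/N^2)\le Cc^2/N$. By Hoeffding's comparison [22, Theorem 4], whose proof applies to vectors, sampling without replacement cannot increase the mean of a convex function of the sum. Apply this to $(|\cdot|^2-\bar m)_+^2$. For $C_1$ large, Markov's inequality and Lemma 1 give $\mathbb P(\mathcal E^c)\le C/N$.

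Let $O$ be the set of out-stubs of $i$, and let $\gamma$ be an independent uniform injection of $O$ into its complement. Exchange $o$ and $\gamma(o)$ for every $o\in O$. This produces a matching $\pi'$, with matrix $A'$ and corresponding event $\mathcal E'$. The matching $\pi'$ is uniform, and $\gamma$ is also independent of $(\xi,J,\pi')$.

Write $e_o=\pi^{-1}(o)$ and $e_o'=\pi^{-1}(\gamma(o))$. For any vector $Y$ with $Y_i=0$,

$$(A-A')Y=\sum_{o\in O}\big(J_{e'_o}\mathbf 1_{i_{e'_o}}-J_{e_o}\mathbf 1_{i_{e_o}}\big)Y_{j(\gamma(o))}.\tag{S8}$$

The fields $H$ and $H^\circ$ both solve the system with matrix $A'$ and maps $V^\circ$. The respective forcings are

$$r=(A-A')V^\circ[H]+A\mathbf 1_i\,y_i,\qquad r^\circ=(A-A')V^\circ[H^\circ].$$

On $\mathcal E\cap\mathcal E'$ both have norm at most $C$, by (S8). Their difference is $A\mathbf 1_iy_i+(A-A')Y$, where $Y=V^\circ[H]-V^\circ[H^\circ]$. We estimate these two terms under different conditionings.

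For the first term, condition on $(\xi,J,\pi')\in\mathcal E'$. The $e_o$ are then sampled without replacement from the in-stubs not fed by $i$ in $\pi'$. For a unit vector $\ell$, separating variance and mean gives

$$\mathbb E\Big|\sum_oJ_{e_o}\ell_{i_{e_o}}\Big|^2\le\frac CN+\frac C{N^2}\Big|A'\sum_{j\ne i}\mathbf 1_j\Big|^2\le\frac CN .$$

Since $|y_i|\le\Lambda$, it follows that $[\![A\mathbf 1_iy_i]\!]^2\le C/N$.

For the second term, condition on $(\xi,J,\pi)\in\mathcal E$. Then $Y$ is fixed, and $\|Y\|\le C$ by Lemma 2(i) with matrix $A$ and forcing $A\mathbf 1_iy_i$. By Cauchy–Schwarz, each of the two sums in (S8) has squared norm at most

$$C\varepsilon^2\sum_on_o\|Y_{j(\gamma(o))}\|^2,$$

where $n_o$ counts the terms of that sum located at the same node as term $o$. We have $\mathbb E\|Y_{j(\gamma(o))}\|^2\le C/N$. For the sum involving $e_o$, the $n_o$ are fixed and $\sum_on_o=|G\mathbf 1_i|^2\le Cc$. For the sum involving $e_o'$, we have $\mathbb E[n_o\mid\gamma(o)]\le1+Cc/N\le C$. Hence $\mathbb E[1_{\mathcal E}\|(A-A')Y\|^2]\le C/N$.

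Now apply Lemma 2(ii) conditionally on $(\xi,J,\pi')\in\mathcal E'$, with both forcings set to zero outside $\mathcal E$. Averaging gives $\mathbb E[1_{\mathcal E\cap\mathcal E'}\|H_i-H_i^\circ\|^2]\le C/N$. The complementary event contributes at most $C\sqrt c/N$ to (S7), which proves that bound.

*Step 2: the sources can be resampled.* Let $S$ be the set of in-stubs of $i$, so that $H_i^\circ=\sum_{e\in S}J_ey^\circ_{j_e}$. The outputs $y^\circ$ do not depend on $\xi_i$ or on $(J_e)_{e\in S}$. We replace the sources $j_e$, one at a time, by independent nodes $k_e$ with law $w$.

Averaging over $J_e$ shows that one replacement changes $\mathbb EF$ by

$$c^{-1}\mathbb E\big[\psi(y^\circ_{k_e},z)-\psi(y^\circ_{j_e},z)\big].\tag{S9}$$

Here $z=\sum_j\ell_jy_j^\circ$ collects the other inputs, and $\mathbb E|\ell|^2\le K_i\mathbb EJ^2+K_i^2\mu_J^2\le C$.

At a cost $C/N$ in the expectation, we may take $k_e=j_{e'}$ with $e'$ uniform outside $S$. The substitution $\pi\mapsto\pi\circ(e\,e')$ preserves the joint law and leaves $\ell$ unchanged. It turns the first term of (S9) into $\psi(y'_{j_e},\sum_j\ell_jy_j')$, where $y'$ denotes the silenced outputs after the switch.

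The switch changes rows $i$ and $i_{e'}$ of $A$, and row $i$ does not affect the outputs. It therefore acts as a forcing of size $C\varepsilon$ at the random node $i_{e'}$. Condition on everything except $e'$. On $\{\|A\|\le C_0\}$, Lemma 2(ii) gives $[\![y'-y^\circ]\!]^2\le C/N$. Since $\psi$ is bounded and Lipschitz, (S9) is $O(c^{-1}N^{-1/2})$. There are at most $\Lambda c$ replacements.

*Step 3: the inputs can be made independent.* The field is now $\sum_eJ_ey^\circ_{k_e}$. Without changing $\mathbb EF$, replace $(J_e)_{e\in S}$ and $\xi_i$ by copies independent of $\omega$. By Lemmas 1 and 2(i),

$$\mathbb E\Big\|\sum_eJ_e(y_{k_e}-y^\circ_{k_e})\Big\|^2\le C\,\mathbb E\sum_kw_k\|y_k-y_k^\circ\|^2\le C/N.$$

We may thus replace $y^\circ$ by $y$. Finally, replace the $y_{k_e}$ one at a time by independent samples from $\nu$. By Lemma 4 and $\mathbb E|\ell|^2\le C$, each replacement costs $O(c^{-1}N^{-1/2})$. ∎

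### E. Stability of the path-probability equation

Put $\|h\|_{(\lambda)}^2=\int_0^Te^{-2\lambda t}|h|^2dt$. Let $\mathcal U$ be the class of $C^4$ functionals that satisfy (S1) on $\mathcal B$ with constant $1$ and with $\|h_1\|_{(\lambda)}$ in place of $\|h_1\|$. Define

$$\operatorname{dist}(\mu,\mu')=\sup_{U\in\mathcal U}\Big|\int U\,d(\mu-\mu')\Big| .$$

This distance is finite. It separates laws, because $\mathcal U$ contains multiples of sines and cosines of bounded linear functionals on $L^2$.

By Fubini, $\int_0^Te^{-2\lambda t}\|h\|_t^2dt\le\|h\|_{(\lambda)}^2/(2\lambda)$. For $U\in\mathcal U$, the chain rule and the causal bounds on $V$ then show that $F=U\circ V$ satisfies (S1) with $C\lambda^{-1/2}\|h_1\|_{(\lambda)}$ in place of $C\|h_1\|$. The constant does not depend on $\lambda$.

Consequently $\psi(\cdot,z)\in C\lambda^{-1/2}\mathcal U$ for every $z$. For derivatives of order $n\ge2$, this follows from $c\,\mathbb E|J|^n\le C$. For $n=1$, it follows from

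$$D_y\psi\,h=c\mu_JDF(z)h+c\,\mathbb E\Big[J^2\int_0^1D^2F(z+sJy)(h,y)\,ds\Big].$$

Replacing the at most $\Lambda c$ inputs one at a time gives

$$\operatorname{dist}(\Phi\mu,\Phi\mu')\le C\lambda^{-1/2}\operatorname{dist}(\mu,\mu').$$

Fix $\lambda$ so that the factor is at most $1/2$. The fixed point $\mu_*$ is then unique. Lemma 5, applied to $U\circ V$ and averaged with weights $w_i$, gives $\operatorname{dist}(\nu,\Phi\nu)\le CN^{-1/2}$. Hence $\operatorname{dist}(\nu,\mu_*)\le CN^{-1/2}$.

For any regular $F$ we have $\psi(\cdot,z)\in Ce^{\lambda T}\mathcal U$. The same replacement argument therefore changes $\nu$ into $\mu_*$ in Lemma 5 at a cost $CN^{-1/2}$. This proves (4), and Lemma 3 then gives (5). Theorem 1 is proved. ∎

## III. Unbounded degrees and couplings

It suffices to prove convergence along an arbitrary sequence of admissible systems and observables with $N\to\infty$. Passing to a subsequence, we assume that $c$ is bounded or that $c\to\infty$. In the first case, constants may depend on $\sup c$. They never depend on the levels $R$ and $Q$ introduced below. The symbol $o(1)$ denotes a quantity that vanishes as $N\to\infty$ and then $R\to\infty$.

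Let $\kappa_i=(K_i+L_i)/c$. Split each node with $\kappa_i>R$ into $\lceil\kappa_i\rceil$ *pieces*, sharing its stubs evenly and keeping the matching. The pieces have indegree and outdegree at most $c+1$, and there are $N\,o(1)$ of them. From now on, $A$, $G$ and the degrees refer to the split network, while $N$ and $c$ keep their values. Assign to each piece the original trajectory of its parent. Then $H=Ay$ still holds at unsplit nodes.

We compare this with a truncated dynamics $\tilde x$ on the split network. It uses the same $\xi_i$ at unsplit nodes and fresh copies at the pieces.

### A. Exponential tails at arbitrary mean degree

Assume (B). Let $\tilde J$ be $J1_{\{\sqrt c|J|\le R\}}$ plus the constant that restores the mean $\mu_J$. Let $\tilde b=-f(x)+u(x)\cdot\chi(h)$. Here $\chi$ is $C^\infty$ and compactly supported, with $|\chi(h)|\le|h|$ and $\chi(h)=h$ for $|h|\le R$. The truncated system satisfies (A) with a constant depending on $R$.

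Put $\Delta_i(t)=\min\{1,\sup_{s\le t}|x_i(s)-\tilde x_i(s)|^2\}$ at unsplit nodes, and $\Delta_i=1$ at the pieces. Then $|y_i-\tilde y_i|^2\le C\Delta_i$. The difference of the interaction terms is

$$u(x_i)\cdot(H_i-\tilde H_i)+(u(x_i)-u(\tilde x_i))\cdot\tilde H_i+u(\tilde x_i)\cdot(\tilde H_i-\chi(\tilde H_i)).$$

Thus, for $1\le Q\le R$ and almost every $t$,

$$\dot\Delta_i\le\alpha_i\cdot(H_i-\tilde H_i)+CQ\Delta_i+C|\tilde H_i|1_{\{|\tilde H_i|>Q\}},\qquad|\alpha_i|^2\le C\Delta_i,\tag{S10}$$

with $\alpha_i=0$ at the pieces. We show that $\Delta=N^{-1}\sum_i\Delta_i$ satisfies, for each fixed $Q$ and all $s\le t$,

$$\Delta(t)\le\Delta(s)+CQ\int_s^t\Delta+E_Q,\qquad\mathbb E\min(E_Q,1)\le Ce^{-Q/C}+o(1),\tag{S11}$$

where $E_Q\ge0$. Since $H-\tilde H=A(y-\tilde y)+(A-\tilde A)\tilde y$, this follows from three estimates.

*Field tails.* A sum $Z$ of $k$ independent inputs $\tilde J_ay_a$ with $y_a\in\mathcal B$ satisfies $\mathbb Ee^{\theta|Z(t)|}\le Ce^{C\theta k/c}$ for $0\le\theta\le1$. By (B), the effective fields therefore have exponential tails, uniformly in $R$, when nodes are weighted by $(1+L_i/c)/N$.

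Choose $\rho$ with four bounded derivatives and $|h|1_{\{|h|>Q\}}\le\rho(h)\le|h|1_{\{|h|>Q/2\}}$. The functional $\int\rho(H)dt$ is regular. Applying Section II to it shows that the last term of (S10), integrated in time and averaged over nodes, has mean at most $Ce^{-Q/C}+o(1)$.

*Truncation of the couplings.* The supremum of $\alpha\cdot(A-\tilde A)\beta$ over vectors with entries in $[-1,1]$ is attained at sign vectors. The variables $J_e-\tilde J_e$ are independent and centered. Exponential moments and a union bound show that, for each $\theta>0$, the mean supremum is at most

$$N\Big(C/\theta+\theta c\,\mathbb E\big[(J-\tilde J)^2e^{\theta|J-\tilde J|}\big]\Big).$$

Letting $R\to\infty$ and then $\theta\to\infty$ shows that it is $N\,o(1)$.

*The interaction.* We claim that, simultaneously for all $\alpha,\beta$ with entries in $[-1,1]$,

$$\alpha\cdot A\beta\le CQ(|\alpha|^2+|\beta|^2)+NE_Q,\tag{S12}$$

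with $E_Q$ as in (S11).

If $c$ is bounded, use $\alpha\cdot A\beta\le\sum_is_i(\alpha_i^2+\beta_i^2)$, where $s_i$ is the sum of $|J_e|$ over the edges at $i$. By (B), $N^{-1}\sum_i\mathbb Ee^{s_i/C}\le C$. Separating the nodes with $s_i>Q$ gives (S12).

If $c\to\infty$, fix $\delta\in(0,2]$ and consider the symmetric convex body

$$\mathcal K_\delta=\Big\{\alpha:\ \max_i|\alpha_i|\le1,\ \sum_i\kappa_i\alpha_i^2\le\delta N\Big\}.$$

For $\alpha,\beta\in\mathcal K_\delta$ and $c\ge\delta^{-2}$, the bound $\mathbb Ee^{s(J-\mu_J)}\le e^{Cs^2/c}$ and (S3) give

$$\mathbb E\exp\big(\delta^{-1}\alpha\cdot(A-\mu_JG)\beta\big)\le\prod_e\Big(1+\frac{C\alpha_{i_e}^2}{\delta c}\Big)^{1/2}\le e^{CN}.$$

The body has a $1/4$-net of size at most $9^{2N}$ in its own norm. Hence, with probability tending to one, this bilinear form is at most $C\delta N$ on $\mathcal K_\delta\times\mathcal K_\delta$. The form of $\mu_JG$ satisfies the same bound deterministically.

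Note that $\mathcal K_2$ is the whole cube. Using the finitely many dyadic $\delta$ between $e^{-Q}$ and $2$, we obtain

$$\alpha\cdot A\beta\le C\sum_i\kappa_i(\alpha_i^2+\beta_i^2)+CNe^{-Q}.$$

Separating the nodes with $\kappa_i>Q$ gives (S12). This completes the proof of (S11).

*Removing the truncation.* Since $\Delta$ is bounded, we may replace $E_Q$ in (S11) by $C\min(E_Q,1)$. Gronwall gives

$$\mathbb E\Delta(t)\le\big(\mathbb E\Delta(s)+Ce^{-Q/C}+o(1)\big)e^{CQ(t-s)}.$$

If $\mathbb E\Delta(s)=o(1)$ and $t-s\le1/(2C^2)$, letting $Q\to\infty$ last gives $\mathbb E\Delta(t)=o(1)$. Starting from $\Delta(0)=o(1)$, finitely many such steps yield $\mathbb E\Delta(T)=o(1)$.

*The effective equations.* It remains to compare any solution $P_s$ of the original Eq. (3) with the truncated solution $\tilde P_s$. Start from any coupling of these laws and update it as follows. At an unsplit node, drive the two single-node equations with a common $\xi$, pairs $(J_a,\tilde J_a)$, and independent pairs of inputs from the current coupling. At a piece, sample the parent's trajectory and the truncated trajectory independently. Mixing over nodes with weights $w_i$ preserves both marginals.

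Let $\Delta^{(n)}=N^{-1}\sum_i(1+L_i/c)\mathbb E\Delta_i$ after $n$ updates. At unsplit nodes, independence gives

$$\mathbb E|H_i-\tilde H_i|^2\le C(1+\kappa_i^2)\big(\Delta^{(n-1)}+o(1)\big).$$

By (S10), the field tails and Fatou's lemma, $\limsup_n\Delta^{(n)}$ satisfies (S11). It is therefore $o(1)$ at time $T$, and so is the difference between the two effective averages of $\varphi$. Here the error tends to zero with $R$ uniformly in $N$. At fixed $N$, this also proves that $P_s$ is unique.

Combining the two comparisons with Theorem 1 for the truncated system proves case (B).

### B. Power-law tails at bounded mean degree

Assume (C). This case uses a locality argument of the kind developed in [4,5]. Take $\tilde b=b$ and $\tilde J=J1_{\{|J|\le R\}}$, and define $\Delta_i$ as above but without the square. Let $\beta_i$ be the indicator that $i$ is a piece or has an in-stub with $|J_e|>R$. The moment assumptions give

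$$N^{-1}\sum_i(1+L_i)\mathbb E\beta_i=o(1),\qquad\sum_iw_iK_i\le C.$$

Let $\hat A$ be the matrix built from the weights $|\tilde J_e|$. Gronwall gives $\Delta_i(t)\le\beta_i+C\int_0^t\sum_j\hat A_{ij}\Delta_j$, and hence

$$\Delta_i(T)\le\sum_{n\ge0}\frac{(CT)^n}{n!}(\hat A^n\beta)_i .$$

For fixed $R$ the row sums of $\hat A$ are bounded, so the series converges uniformly in $N$. For fixed $n\ge1$ and $R$, the expected number of walks of length $n$ that revisit a node is $O(1)$. The other walks contribute to $N^{-1}\sum_i\mathbb E(\hat A^n\beta)_i$ at most

$$\big(1+O(N^{-1})\big)\,c\,(\mathbb E|J|)^n\Big(\sum_jw_jK_j\Big)^{n-1}\sum_jw_j\mathbb E\beta_j .$$

Summing over $n$ gives $\mathbb E\Delta(T)=o(1)$.

The coupling of the effective equations now gives $\Delta^{(n)}(t)\le o(1)+C\int_0^t\Delta^{(n-1)}$, with an error depending only on $R$. Uniqueness and convergence follow as in case (B). Theorem 2 is proved. ∎

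## References

[1] F. L. Metz, *Dynamical mean-field theory of complex systems on sparse directed networks*, Phys. Rev. Lett. **134**, 037401 (2025); arXiv:2406.06346.

[2] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[3] F. L. Metz and I. Pérez Castillo, *Dynamical cavity method for continuous-time complex systems on sparse random graphs*, arXiv:2606.08689.

[4] R. I. Oliveira, G. H. Reis and L. M. Stolerman, Electron. J. Probab. **25** (2020); arXiv:1812.11924.

[5] D. Lacker, K. Ramanan and R. Wu, Ann. Appl. Probab. **33** (2023); arXiv:1904.02585.

[6] R. I. Oliveira and G. H. Reis, J. Stat. Phys. **176** (2019).

[7] D. Lacker, L. C. Yeung and F. Zhou, arXiv:2409.08882.

[8] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[9] A. Dembo, E. Lubetzky and O. Zeitouni, Ann. Appl. Probab. **31** (2021).

[10] J. Touboul, arXiv:2610.38893.

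[11] M. Arnese and K. Hu, *Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics*, arXiv:2604.05234.

[12] W. Hachem, Stochastic Process. Appl. **170** (2024).

[13] Z. Bao, Q. Han and X. Xu, arXiv:2312.05911; Q. Han, arXiv:2406.19061.

[14] N. Chen and M. Olvera-Cravioto, Stoch. Syst. **3**, 147 (2013).

[15] J. Friedman, J. Kahn and E. Szemerédi, Proc. 21st ACM STOC, 587 (1989).

[16] N. Cook, L. Goldstein and T. Johnson, Ann. Probab. **46**, 72 (2018).

[17] R. Bauerschmidt, A. Knowles and H.-T. Yau, Comm. Pure Appl. Math. **70**, 1898 (2017).

[18] S. Chatterjee, Ann. Probab. **34**, 2061 (2006); **36**, 1584 (2008).

[19] R. Neininger and H. Sulzbach, Ann. Probab. **43**, 1777 (2015).

[20] V. I. Yudovich, USSR Comput. Math. Math. Phys. **3**, 1407 (1963).

[21] E. Carlen, E. H. Lieb and M. Loss, Methods Appl. Anal. **13**, 1 (2006).

[22] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
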